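\documentclass{article}
\usepackage[left=3cm, right=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Pricing Traffic Networks with Many Levels of Autonomy and Polynomial Delays: The Tolerable Heterogeneity up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish route choice wastes travel time, and link prices are the standard remedy. For two vehicle classes, Mehr and Horowitz proved that fixed marginal cost prices make every equilibrium optimal if the ratio of the two class capacities is the same on all links. In this work, we determine how far this homogeneity can be relaxed, for any number $K\ge2$ of classes and up to an absolute constant factor. Delays are nonconstant polynomials with nonnegative coefficients and degree at most $\beta$, where $\beta\ge2$, and class $1$ has the largest capacity on every link. Given nominal capacity ratios $1=\mu_1>\dots>\mu_K>0$, let
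\[
\Gamma=\sum_{k=2}^K\ \prod_{j\ne k}\frac{\mu_j+\mu_k+\beta-1}{|\mu_j-\mu_k|}.
\]
First, we construct a network whose ratios have relative deviation at most $5/\Gamma$ from the nominal ones, and in which every choice of fixed prices leaves a suboptimal equilibrium. Then, we prove that if the deviation is at most $1/(40\Gamma)$, marginal cost prices computed at a social optimum force every class to have its optimal link flows at every equilibrium, for all topologies and demands. Thus, the tolerable heterogeneity is positive for every $K$, but it is exponentially small in $K$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Roads will be shared for a long time by human drivers and by vehicles with several levels of automation. These vehicle classes keep different headways, so the capacity of a road depends on which classes use it~\cite{LP20}. The benefit of automation also varies among roads. For instance, platooning may help more on a highway than on an urban street~\cite{LCP19}.

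When vehicles choose their own routes, traffic settles at a Wardrop equilibrium, whose social delay is generally not minimum. Prices equal to the marginal external costs at a social optimum turn that optimum into an equilibrium~\cite{Daf73,MH19}. With several classes, however, the social delay is not convex, and the same prices may induce other equilibria. A planner who cannot select among equilibria needs all of them to be optimal.

Two such guarantees are closest to this work. Mehr and Horowitz~\cite{MH19} treated two classes and Bureau of Public Roads (BPR) delays of any degree, assuming that the ratio of the class capacities is identical on all links. Lazar and Pedarsani~\cite{LP21} allowed any number of classes and arbitrary ratios, assuming that delays are affine. Their result followed the analysis of parallel affine networks in~\cite{LCP19,LP20}, and pricing heterogeneous networks with delays of higher degree was posed as a problem in~\cite{LCP19}.

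In this paper, we allow many classes, heterogeneous links and nonlinear polynomial delays together. We ask how much the capacity ratios may deviate from distinct nominal values before the guarantee of~\cite{MH19} is lost on some network. In the model of Section~\ref{sec:model}, we prove that the answer lies between $1/(40\Gamma)$ and $5/\Gamma$. The constants do not depend on the number of classes, the degree or the nominal ratios. The lower bound is achieved by marginal cost prices and comes with uniqueness of the link flows of each class. The upper bound holds for all fixed prices, so no other fixed prices can extend the range by more than a constant factor. Each term of $\Gamma$ is a product over all the classes, and the tolerance can therefore be exponentially smaller than that of any two classes taken alone.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:prior} collects earlier results. We prove the limitation of fixed prices in Section~\ref{sec:neg} and the guarantee for marginal cost prices in Section~\ref{sec:pos}. Section~\ref{sec:concl} concludes.

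\section{Nonatomic Routing Games}\label{sec:model}
A network $G=(\NN,\LL,\WW)$ is a finite directed graph with nodes $\NN$, links $\LL$ and origin--destination (O/D) pairs $\WW$. Let $\PP_w\neq\emptyset$ be the set of paths of $w\in\WW$. There are $K\ge2$ vehicle classes, with fixed demands $r_w^k\ge0$. A flow vector $f=(f_p^k)$ is feasible if it is nonnegative and $\sum_{p\in\PP_w}f_p^k=r_w^k$ for all $w$ and $k$. We write $f_l^k=\sum_{p\ni l}f_p^k$ and $f_l=\sum_kf_l^k$.

Let $m_l^k>0$ be the capacity of link $l$ when all its vehicles belong to class $k$. We assume that class $1$ has the largest capacity on every link. The \emph{degrees of capacity asymmetry} and the \emph{load} of link $l$ are
\[
\mu_l^k:=\frac{m_l^k}{m_l^1}\in(0,1],\qquad z_l:=\sum_{k}\frac{f_l^k}{\mu_l^k}\ \ge f_l .
\]
Fix an integer $\beta\ge2$. The delay of link $l$ is $e_l(z_l)$, where $e_l$ is a nonconstant polynomial with nonnegative coefficients and degree at most $\beta$. This includes the BPR delays $a_l+\gamma_l(z_l/m_l^1)^{\beta_l}$ with integers $1\le\beta_l\le\beta$. For $K=2$, these give the model of~\cite{MH19}, with class $1$ autonomous. The \emph{social delay} is $J(f)=\sum_lf_le_l(z_l)$. A feasible flow is \emph{optimal} if it attains the minimum $J^*$ of $J$.

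\emph{Fixed prices} are numbers $\tau_l^k$ that do not vary with the flow. The cost of a path $p$ for class $k$ is $\sum_{l\in p}(e_l(z_l)+\tau_l^k)$.

\begin{definition}
A feasible flow is an \emph{equilibrium} if, for every O/D pair, every class uses only paths of minimum cost for that class.
\end{definition}

An equilibrium exists because costs are continuous~\cite{Smith79}. If $f$ is an equilibrium and $\tilde f$ is feasible, the definition gives
\begin{equation}\label{eq:vi}
\sum_l\big(e_l(z_l)+\tau_l^k\big)\big(f_l^k-\tilde f_l^k\big)\le0\qquad\text{for each class }k .
\end{equation}

The \emph{marginal cost prices} at a feasible flow $f^*$ with loads $z_l^*$ are
\begin{equation}\label{eq:price}
\tau_l^k=f_l^*\,e_l'(z_l^*)/\mu_l^k .
\end{equation}
With these prices, every feasible $f$ satisfies the identity
\begin{equation}\label{eq:expand}
J(f)-J(f^*)=\sum_k\Lambda_k(f)+\sum_lQ_l(f),
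\end{equation}
where
\begin{align*}
\Lambda_k(f)&:=\sum_l\big(e_l(z_l^*)+\tau_l^k\big)\big(f_l^k-f_l^{k*}\big),\\
Q_l(f)&:=f_l\big(e_l(z_l)-e_l(z_l^*)\big)-f_l^*e_l'(z_l^*)(z_l-z_l^*).
\end{align*}
Here $\Lambda_k(f)$ is the derivative of $J$ at $f^*$ when class $k$ alone moves toward $f$. Hence $\Lambda_k(f)\ge0$ if $f^*$ is optimal.

Throughout, we fix nominal values $1=\mu_1>\mu_2>\dots>\mu_K>0$.

\begin{definition}
A network is \emph{$\varepsilon$--homogeneous} if $|\mu_k/\mu_l^k-1|\le\varepsilon$ for all $l$ and $k$.
\end{definition}

We use the notation
\begin{equation}\label{eq:gamma}
\kappa:=\frac{\beta-1}2,\qquad \alpha_k:=\mu_k+\kappa,\qquad
\Gamma_k:=\prod_{\substack{1\le j\le K\\ j\ne k}}\frac{\alpha_j+\alpha_k}{|\alpha_j-\alpha_k|},\qquad \Gamma:=\sum_{k=2}^K\Gamma_k .
\end{equation}
Since $|\mu_j-\mu_k|<\min\{1,\mu_j+\mu_k\}$, we have
\begin{equation}\label{eq:ratio}
\frac{|\alpha_j-\alpha_k|}{\alpha_j+\alpha_k}<\frac1\beta,\qquad\text{and so}\qquad \Gamma>(K-1)\beta^{K-1}\ge\beta .
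\end{equation}
Note also that $1/2\le\kappa<\alpha_k\le\alpha_1\le3\kappa$.

\section{Prior Work}\label{sec:prior}
We first state the two guarantees discussed above. They serve for comparison and are not used in our proofs.

\begin{proposition}\label{prop:known}
Let $f^*$ be optimal, and set the prices~\eqref{eq:price}. Every equilibrium has social delay $J^*$ in each of the following cases:
\begin{enumerate}
\item[(a)] $K=2$, the delays are BPR functions, and $\mu_l^2$ does not depend on $l$ \cite[Theorem~1]{MH19};
\item[(b)] all delays are affine \cite[Theorem~1]{LP21}.
\end{enumerate}
\end{proposition}

As in~\cite{LP21}, we will test the equilibrium inequality against $f^*$. We will also use more than first--order optimality of $f^*$, an idea applied to parallel affine networks in~\cite{LCP19,LP20}.

We need two classical facts. Let $\phi_k(t):=\exp(-\alpha_kt)\in L^2(0,\infty)$, so that $\langle\phi_j,\phi_k\rangle=1/(\alpha_j+\alpha_k)$. The first fact is the distance formula used to prove M\"untz's theorem~\cite[Section~4.2]{BE95}.

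\begin{proposition}\label{prop:dist}
If $k\notin A\subset\{1,\dots,K\}$, the squared distance from $\phi_k$ to the span of $\{\phi_j:j\in A\}$ is
\[
\frac1{2\alpha_k}\prod_{j\in A}\Big(\frac{\alpha_j-\alpha_k}{\alpha_j+\alpha_k}\Big)^2 .
\]
\end{proposition}

The second is Gauss--Hermite quadrature~\cite[Section~3.4]{Sze75}.

\begin{proposition}\label{prop:gauss}
There is a probability distribution on the zeros of the Hermite polynomial $\mathrm{He}_\beta(t)=t^\beta-\binom\beta2t^{\beta-2}+\cdots$ whose moments of order at most $2\beta-1$ are those of a standard Gaussian.
\end{proposition}

These zeros are real and symmetric about $0$, and their squares sum to $\beta(\beta-1)$. Thus, each has absolute value at most $\sqrt{\beta(\beta-1)/2}\le\beta-1$.

\section{Arbitrary Fixed Prices}\label{sec:neg}
In this section, we show that heterogeneity of order $1/\Gamma$ can defeat every choice of fixed prices.

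\begin{theorem}\label{thm:neg}
For all $K\ge2$, $\beta\ge2$ and $1=\mu_1>\dots>\mu_K>0$, there is an acyclic $(5/\Gamma)$--homogeneous network, with several O/D pairs and with BPR delays of exponents $1$ and $\beta$, in which every vector of fixed prices induces an equilibrium $f$ with $J(f)>J^*$.
\end{theorem}

We separate the algebra from the construction of the graph. A \emph{pattern} is a finite list of pairs $(x_i,\omega_i)$ with $x_i\in\RR^K$, $\omega_i\in[1,\infty)^K$ and $\omega_{i1}=1$. Each pair represents a link with $\mu_l^k=1/\omega_{ik}$ on which the flow of class $k$ changes by $s_kx_{ik}$, for a common $s\in\RR^K$. The total flow and the load of this link then change by
\[
N_i(s):=\sum_ks_kx_{ik},\qquad D_i(s):=\sum_ks_k\omega_{ik}x_{ik}.
\]
Let $\one=(1,\dots,1)$. The next lemma is proved in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Suppose that a pattern satisfies
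\begin{align}
\sum_iD_i(s)\big(N_i(s)+\kappa D_i(s)\big)&>0\quad\text{for all }s\ne0,\label{eq:pa}\\
\sum_ix_{ik}D_i(\one)&<0\quad\text{for all }k.\label{eq:pb}
\end{align}
Then there is an acyclic network with BPR delays of exponents $1$ and $\beta$ in which every vector of fixed prices induces a suboptimal equilibrium, and in which every vector $(1/\mu_l^k)_k$ is one of the $\omega_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\varepsilon=2/\Gamma$ if $K=2$, and $\varepsilon=5/\Gamma$ otherwise. Then $\varepsilon<1-\mu_2$. Indeed, $\Gamma=(\beta+\mu_2)/(1-\mu_2)$ for $K=2$, while for $K\ge3$,
\[
\Gamma\ge\Gamma_2\ge\frac{2+\mu_2}{1-\mu_2}\cdot\frac{1+\mu_2}{\mu_2}\ge\frac6{1-\mu_2}.
\]
Set $\sigma_1=0$, let $\sigma_2,\dots,\sigma_K\in\{\pm1\}$ be signs chosen below, and put $\omega_k^\pm=(1\pm\varepsilon\sigma_k)/\mu_k\ge1$. It suffices to find a pattern that satisfies~\eqref{eq:pa} and~\eqref{eq:pb} and uses only $\omega^+$ and $\omega^-$.

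Let $\Xi$ be a finite list of vectors $\xi\in\RR^K$ with $\sum_k\xi_k=0$. For each of them, include the two pairs $(x,\omega^+)$ and $(x,\omega^-)$ with $x_k=\mu_k\xi_k$. Their values of $D(\one)$ are opposite, so all sums in~\eqref{eq:pb} vanish. The form in~\eqref{eq:pa} equals $2H(s)$, where
\[
H(s)=\sum_{\xi\in\Xi}\Big[\Big(\sum_ks_k\xi_k\Big)\Big(\sum_k\alpha_ks_k\xi_k\Big)+\kappa\varepsilon^2\Big(\sum_k\sigma_ks_k\xi_k\Big)^2\Big].
\]
We first choose $\Xi$ so that $H$ is positive definite.

For $K=2$, take $\sigma_2=1$ and the single vector $(-1,1)$. Then
\[
H(s)=\alpha_1s_1^2-(\alpha_1+\alpha_2)s_1s_2+(\alpha_2+\kappa\varepsilon^2)s_2^2 .
\]
This is positive definite if $4\alpha_1\kappa\varepsilon^2>(\alpha_1-\alpha_2)^2$, that is, if $16\alpha_1\kappa>(\alpha_1+\alpha_2)^2$. The last inequality follows from $\alpha_2<\alpha_1\le3\kappa$.

For $K\ge3$, define $y_1,\dots,y_K$ by the partial fraction expansion
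\[
\sum_k\frac{y_k}{u+\alpha_k}=\frac{\sqrt{2\alpha_1}}{u+\alpha_1}\prod_{j\ge2}\frac{u-\alpha_j}{u+\alpha_j}.
\]
Taking residues gives $|y_k|=2\alpha_k\sqrt{2\alpha_1}\,\Gamma_k/(\alpha_1+\alpha_k)$ and $y_1>0$. Let $\psi=\sum_ky_k\phi_k$, which is a M\"untz--Legendre function~\cite{BE95}. Evaluating the expansion at $u=\alpha_k$ shows that $\langle\psi,\phi_k\rangle=0$ for $k\ge2$, and that $\|\psi\|^2=y_1\langle\psi,\phi_1\rangle=1$. Put $\chi_1=y_1\phi_1-\psi$, and for $k\ge2$ put $\chi_k=y_k\phi_k$ and $\sigma_k=\operatorname{sign}y_k$. Then
\[
\sum_k\chi_k=0,\qquad \langle\chi_j,\chi_k\rangle=\frac{y_jy_k}{\alpha_j+\alpha_k}-\delta_{j1}\delta_{k1}.
\]
For each member $o$ of an orthonormal basis of the span of the $\phi_k$, place the vector $(\langle\chi_k,o\rangle)_k$ in $\Xi$. Together, these vectors contribute
\[
\frac12\Big(\sum_ky_ks_k\Big)^2-\alpha_1s_1^2+\kappa\varepsilon^2\Big\|\sum_{k\ge2}|y_k|s_k\phi_k\Big\|^2
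\]
to $H$. By projecting on the unit vector $\sqrt{2\alpha_1}\,\phi_1$, we see that this is at least $-\alpha_1s_1^2+\kappa\varepsilon^2Z^2$, where
\[
Z:=\sum_{k\ge2}\pi_ks_k,\qquad \pi_k:=\frac{4\alpha_1\alpha_k}{(\alpha_1+\alpha_k)^2}\,\Gamma_k\ge\frac34\Gamma_k
\]
by~\eqref{eq:ratio}.

Next, let $R_k=\lambda\pi_k/(\alpha_1+\alpha_k)$, with $\lambda$ chosen so that $\sum_{k\ge2}R_k=2$. Then $0<\lambda\le16\alpha_1/(3\Gamma)$. For each $k\ge2$, add to $\Xi$ the vector whose only nonzero entries are $\xi_k=-\xi_1=\sqrt{R_k}$. It contributes at least $R_k(s_k-s_1)(\alpha_ks_k-\alpha_1s_1)$. Summing all contributions,
\[
H(s)\ge\big(\alpha_1s_1^2-\lambda s_1Z+\kappa\varepsilon^2Z^2\big)+\sum_{k\ge2}R_k\alpha_ks_k^2 .
\]
The bracket is positive definite in $(s_1,Z)$, because
\[
\lambda^2\le\frac{256\,\alpha_1\kappa}{3\Gamma^2}<\frac{100\,\alpha_1\kappa}{\Gamma^2}=4\alpha_1\kappa\varepsilon^2 .
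\]
Hence $H$ is positive definite.

It remains, for every $K\ge 2$, to make the sums in~\eqref{eq:pb} negative. Fix $k\ge2$ and $\omega\in\{\omega^+,\omega^-\}$. If $A+\omega_kB>0$, consider the pair $(x,\omega)$ with $(x_1,x_k)=(A,B)/\sqrt{A+\omega_kB}$ and all other entries of $x$ zero. It adds $A$ and $B$ to the sums of classes $1$ and $k$. Since $\omega_k^+\ne\omega_k^-$, every vector of $\RR^2$ is the sum of two vectors taken from the two open half--planes $A+\omega_k^\pm B>0$. Thus, two pairs can be chosen to add $(-1,-1)$. Include such pairs for every $k\ge2$, with their vectors $x$ multiplied by a small common factor. Then~\eqref{eq:pb} holds and~\eqref{eq:pa} is preserved. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Marginal Cost Prices}\label{sec:pos}
We now show that marginal cost prices succeed up to a constant fraction of the heterogeneity in Theorem~\ref{thm:neg}.

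\subsection{Nearly Homogeneous Networks}

\begin{theorem}\label{thm:pos}
Consider a routing game as in Section~\ref{sec:model}, with $K\ge2$ classes and delays of degree at most $\beta$, on an $\varepsilon$--homogeneous network with $\varepsilon\le1/(40\Gamma)$. Let $f^*$ be optimal, and set the prices~\eqref{eq:price}. Then every equilibrium $f$ satisfies
\[
f_l^k=f_l^{k*}\qquad\text{for all links $l$ and classes $k$.}
\]
In particular, $J(f)=J^*$.
\end{theorem}

The proof moves each class a random fraction of the way from $f^*$ to $f$. If the link flows differ, this lowers the expected social delay below $J^*$, which is impossible. The covariance of the fractions is supplied by the following lemma, proved in Appendix~\ref{app:matrix}. Let $I=\{2,\dots,K\}$ and
\[
b_k:=\frac{1-\mu_k}{\mu_k+2\beta-1},\qquad\text{so that}\quad b_1=0\quad\text{and}\quad 0<b_k<\frac1{2\beta-1}\ \text{ for }k\in I .
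\]

\begin{lemma}\label{lem:matrix}
There are a matrix $L\in\RR^{I\times I}$ and a positive definite quadratic form $\Phi$ on $\RR^I$, depending only on $\beta$ and the nominal values, such that for all $\eta\in\RR^I$:
\begin{enumerate}
\item[(i)] $\sum_j|L_{kj}|\le2/\sqrt{\beta-1}$ for every $k\in I$;
\item[(ii)] $\sum_{k\in I}|\eta_k|/b_k\le2\Gamma\sqrt{\Phi(\eta)}$;
\item[(iii)] if $|\theta_k|\le1/(39\Gamma)$ for all $k\in I$, then
\[
\sum_{k\in I}(\alpha_k+\theta_k)\,\eta_k\,(LL^{T}\eta)_k\le\frac12\Big(\sum_{k\in I}\eta_k\Big)^2-\frac29\Phi(\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Step 1: a random feasible flow.} Let $g\in\RR^I$ have independent entries distributed as in Proposition~\ref{prop:gauss}. Put $\zeta=\frac{\sqrt\beta}2Lg$ and $\zeta_1=0$, and define
\[
s_k:=\frac{1+b_k(1+\zeta_k)}2,\qquad \tilde f_p^k:=f_p^{k*}+s_k\big(f_p^k-f_p^{k*}\big).
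\]
By Lemma~\ref{lem:matrix}(i), $|\zeta_k|\le\sqrt{\beta(\beta-1)}\le2\beta-2$. Hence $s_k\in[0,1]$, and $\tilde f$ is feasible. Let $\bar s_k=\EE s_k=(1+b_k)/2$. Optimality of $f^*$ and~\eqref{eq:expand} give
\[
0\le\sum_k\bar s_k\Lambda_k(f)+\sum_l\EE\,Q_l(\tilde f).
\]
Write $x_l^k=f_l^k-f_l^{k*}$ and $\Delta_l=e_l(z_l)-e_l(z_l^*)$. Applying~\eqref{eq:vi} to $f$ and $f^*$, we get $0\le\Lambda_k(f)\le-\sum_lx_l^k\Delta_l$. Since $\bar s_k\le3\beta/\mu_k$, it follows that
\[
0\le\sum_l\Big(\EE\,Q_l(\tilde f)-3\beta\,\Delta_l\sum_k\frac{x_l^k}{\mu_k}\Big).
\]
A link with $x_l=0$ contributes zero to this sum. Thus, it suffices to prove that
\begin{equation}\label{eq:goal}
\EE\,Q_l(\tilde f)<3\beta\,\Delta_l\sum_k\frac{x_l^k}{\mu_k}\qquad\text{whenever }x_l\ne0 .
\end{equation}

\emph{Step 2: notation for one link.} Fix such a link, and write $e,z,z^*,\Delta$ for $e_l,z_l,z_l^*,\Delta_l$. Define
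\[
\xi_k=\frac{x_l^k}{\mu_l^k},\quad \eta_k=b_k\xi_k,\quad d=\sum_k\xi_k=z-z^*,\quad h=\sum_{k\in I}\eta_k,\quad \rho=\frac1{39\Gamma}\sum_{k\in I}|\xi_k|,
\]
and let $\Phi=\Phi((\eta_k)_{k\in I})$. We have $\mu_l^1=\mu_1$ and
\begin{equation}\label{eq:dev}
|\mu_l^k-\mu_k|\le\Big|\frac{\mu_l^k}{\mu_k}-1\Big|\le\frac{\varepsilon}{1-\varepsilon}\le\frac1{39\Gamma}.
\end{equation}
Together with Lemma~\ref{lem:matrix}(ii), this gives
\begin{equation}\label{eq:rho}
\sum_k\frac{x_l^k}{\mu_k}=d+E\quad\text{with }|E|\le\rho,\qquad \rho^2\le\frac{4\Phi}{39^2}.
\end{equation}

Let $\bar z=(z+z^*)/2$. Then $0<\sum_k|\xi_k|\le2\bar z$, so $|h|\le2\bar z/(2\beta-1)$. Let $n_0$ and $z_0$ be the total flow and the load of the link under the mean flow $\EE\tilde f$. Then $z_0=\bar z+h/2$ lies in the interval
\[
T=\Big[\frac{2\beta-2}{2\beta-1}\,\bar z,\ \frac{2\beta}{2\beta-1}\,\bar z\Big],
\]
and consequently
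\begin{equation}\label{eq:h}
|h|\le z_0/(\beta-1).
\end{equation}
Let $c>0$ be the value of $e'$ at the left end of $T$. The polynomial $e'$ has nonnegative coefficients and degree at most $\beta-1$, and $(\beta/(\beta-1))^{\beta-1}<3$. Therefore,
\begin{equation}\label{eq:slopes}
c\le e'\le3c\quad\text{on }T .
\end{equation}

\emph{Step 3: the mean flow.} For all $u,v\ge0$,
\[
0\le v\big(e(u)-e(v)-e'(v)(u-v)\big)\le(\beta-1)(u-v)\big(e(u)-e(v)\big).
\]
Indeed, for $e(u)=u^n$ with $1\le n\le\beta$, the middle term is $(u-v)^2\sum_{i=0}^{n-1}(n-1-i)u^iv^{n-1-i}$, and the right side is the same expression with $\beta-1$ in place of $n-1-i$. Taking $u=z_0$ and $v=z^*\ge f_l^*$, we obtain
\[
Q_l(\EE\tilde f)\le\big(e(z_0)-e(z^*)\big)\big(n_0-f_l^*+(\beta-1)(z_0-z^*)\big).
\]
The choice of $b_k$ gives $(\mu_k+2\beta-1)\bar s_k=\beta$. Hence, by~\eqref{eq:dev},
\[
n_0-f_l^*=\sum_k\bar s_k\mu_l^k\xi_k=\beta d-(2\beta-1)(z_0-z^*)+E',\qquad |E'|\le\rho .
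\]
Since $z_0-z^*=(d+h)/2$, we conclude that
\begin{equation}\label{eq:mean}
Q_l(\EE\tilde f)\le\big(e(z_0)-e(z^*)\big)\Big(\frac\beta2(d-h)+E'\Big).
\end{equation}

\emph{Step 4: the fluctuation.} Under $\tilde f$, the link has load $z_0+v\cdot g$ and total flow $n_0+v'\cdot g$, where
\[
v=\frac{\sqrt\beta}4L^T(\eta_k)_{k\in I},\qquad v'=\frac{\sqrt\beta}4L^T(\mu_l^k\eta_k)_{k\in I}.
\]
Lemma~\ref{lem:matrix}(iii), with $\theta_k=\mu_l^k-\mu_k$, gives
\begin{equation}\label{eq:q}
q:=v\cdot v'+\kappa|v|^2\le\beta\Big(\frac{h^2}{32}-\frac\Phi{72}\Big).
\end{equation}
The function $Q_l$ is $f_le(z_l)$ plus an affine function of the flow. Moreover, $Q_l(\tilde f)$ is a polynomial in $g$ of degree at most $\beta+1\le2\beta-1$, so its mean is the same as for a standard Gaussian vector $g$. Let $c_i=e^{(i)}(z_0)/i!\ge0$. Taylor expansion at $z_0$ and the Gaussian moment formulas give the finite sum
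\begin{equation}\label{eq:series}
\EE\,Q_l(\tilde f)-Q_l(\EE\tilde f)=\sum_{j\ge0}(2j+1)!!\,|v|^{2j}\big(c_{2j+1}\,v\cdot v'+n_0c_{2j+2}|v|^2\big).
\end{equation}
For $i\ge2$, we have $n_0c_i\le z_0c_i\le(\beta-1)c_{i-1}/i$. Thus, the term $j=0$ is at most $c_1q$, and each term with $j\ge1$ is at most
\[
(2j+1)!!\,|v|^{2j}c_{2j+1}\big(q-\kappa|v|^2/2\big).
\]
This can be positive only if $|v|^2<2q/\kappa\le h^2/4$. In that case, \eqref{eq:h} and the bound $c_{2j+1}\le c_1((\beta-1)/z_0)^{2j}/(2j+1)!$ yield
\[
(2j+1)!!\,|v|^{2j}c_{2j+1}\le\frac{c_1}{8^j\,j!}.
\]
In either case, the term with index $j\ge1$ is at most $\frac{c_1}{8^jj!}\cdot\frac{\beta h^2}{32}$. Since $\exp(1/8)<4/3$, relations~\eqref{eq:q} and~\eqref{eq:series} imply
\begin{equation}\label{eq:fluct}
\EE\,Q_l(\tilde f)-Q_l(\EE\tilde f)\le\beta e'(z_0)\Big(\frac{h^2}{24}-\frac\Phi{72}\Big).
\end{equation}

\emph{Step 5: proof of~\eqref{eq:goal}.} Suppose first that $|d|\ge\max\{|h|,2\rho\}$. Then $z_0$ lies between $z^*$ and $z$, so~\eqref{eq:mean} gives
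\[
Q_l(\EE\tilde f)\le\big(\beta+\tfrac12\big)d\Delta\le\tfrac54\beta\,d\Delta .
\]
Expanding $\Delta$ at $\bar z$ shows that $d\Delta\ge e'(\bar z)d^2$. Hence $e'(z_0)h^2\le3d\Delta$ by~\eqref{eq:slopes}. Adding~\eqref{eq:fluct}, we get
\[
\EE\,Q_l(\tilde f)\le\frac{11}8\beta\,d\Delta-\frac{\beta c\,\Phi}{72}<\frac32\beta\,d\Delta\le3\beta\Delta(d+E).
\]
The middle inequality is strict because $\xi\ne0$ implies $d\ne0$ or $\Phi>0$.

Suppose instead that $|d|<\max\{|h|,2\rho\}$. Then $\Phi>0$. Since $\rho\le2\bar z/(39\beta)$, we also have $|d|\le2\bar z/(2\beta-1)$. Thus $z,z^*,z_0\in T$, and by the mean value theorem there are $S,S'\in[c,3c]$ with $\Delta=Sd$ and $e(z_0)-e(z^*)=S'(d+h)/2$. Because $\beta\ge2$,
\[
\frac{(d+h)E'}2\le\frac{d^2+h^2}4+\frac{\rho^2}2\le\beta\Big(\frac{d^2+h^2}8+\frac{\rho^2}4\Big).
\]
Therefore,~\eqref{eq:mean} gives
\[
Q_l(\EE\tilde f)\le\beta S'\Big(\frac{3d^2}8-\frac{h^2}8+\frac{\rho^2}4\Big)\le\beta c\Big(\frac{9d^2}8-\frac{h^2}8+\frac{3\rho^2}4\Big).
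\]
The right side of~\eqref{eq:fluct} is at most $\beta c(h^2/8-\Phi/72)$. On the other hand,
\[
3\beta\Delta(d+E)\ge\frac32\beta S(d^2-\rho^2)\ge\beta c\Big(\frac{3d^2}2-\frac{9\rho^2}2\Big).
\]
Combining these three bounds with~\eqref{eq:rho},
\[
3\beta\Delta(d+E)-\EE\,Q_l(\tilde f)\ge\beta c\Big(\frac\Phi{72}-\frac{21\rho^2}4\Big)\ge\beta c\,\Phi\Big(\frac1{72}-\frac{21}{1521}\Big)>0 .
\]
This proves~\eqref{eq:goal} and the theorem.
\end{proof}

For $K=2$ and $\varepsilon=0$, Theorem~\ref{thm:pos} recovers Proposition~\ref{prop:known}(a) whenever the two classes have different capacities. Even there, it says more, since it determines the link flows of each class.

\subsection{The Tolerable Heterogeneity}
Let $\varepsilon_{\rm mc}$ be the supremum of all $\varepsilon$ such that, in every game on an $\varepsilon$--homogeneous network, the marginal cost prices at any optimum make all equilibria optimal. Let $\varepsilon_{\rm fix}$ be the supremum of all $\varepsilon$ such that every such game has some fixed prices with this property. Theorems~\ref{thm:neg} and~\ref{thm:pos}, together with~\eqref{eq:gamma} and~\eqref{eq:ratio}, give the following.

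\begin{corollary}
For all $K\ge2$, $\beta\ge2$ and $1=\mu_1>\dots>\mu_K>0$,
\[
\frac1{40\,\Gamma}\le\varepsilon_{\rm mc}\le\varepsilon_{\rm fix}\le\frac5\Gamma<\frac5{(K-1)\beta^{K-1}} .
\]
For fixed nominal values, both tolerances are $\Theta(\beta^{1-K})$ as $\beta\to\infty$.
\end{corollary}

\begin{example}
Take the usual BPR exponent $\beta=4$, with nominal values equally spaced from $1$ to $1/2$. For $K=2,3,4$, we get $\Gamma=9$, $476$ and $22554$. Hence, a deviation of $1.1\%$ can defeat all fixed prices with three classes, and a deviation of $0.023\%$ can do so with four. With affine delays, no amount of heterogeneity has this effect, by Proposition~\ref{prop:known}(b).
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}
We studied fixed prices for any number of vehicle classes with distinct nominal capacities and polynomial delays with nonnegative coefficients. Marginal cost prices enforce the optimal link flows on every network whose heterogeneity is at most $1/(40\Gamma)$, while heterogeneity $5/\Gamma$ can defeat all fixed prices. We have not optimized the two constants, and we do not know whether $\varepsilon_{\rm mc}=\varepsilon_{\rm fix}$. Our counterexamples have many O/D pairs, so it would also be useful to learn how much larger the tolerance is for networks of bounded size or with a single O/D pair.

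\appendix

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Conditions~\eqref{eq:pa} and~\eqref{eq:pb} survive small perturbations and a common scaling of the $x_i$. We may thus assume that all $x_{ik}$ are integers.

\emph{The graph.} For each $i$, create a \emph{main link} with $\mu_l^k=1/\omega_{ik}$. Its endpoints form an O/D pair with a demand $U$ of class $1$. All other links will use the vector $\omega$ of the first pair of the pattern.

For each $i$ and $k$, create $|x_{ik}|$ O/D pairs of class $k$, called \emph{followers}. For such a follower $j$, write $i(j)=i$, $k(j)=k$ and $\sigma_j=\operatorname{sign}x_{ik}$, and give it its own \emph{coupling link}. One of its paths passes through main link $i$, and the other passes through its coupling link.

For each class $k$, create one further O/D pair of that class, called the \emph{leader}. Its \emph{plus} path passes in series through the coupling links with $k(j)=k$ and $\sigma_j=1$. Its \emph{minus} path passes through those with $k(j)=k$ and $\sigma_j=-1$.

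Main and coupling links have pairwise distinct endpoints, and every leader and follower has a new origin and a new destination. Complete each of their paths with new \emph{connector} links used by that path alone. The head of a main link leads only to destinations. The head of a coupling link leads only to its follower's destination and onward along its leader's path. Hence, the graph is acyclic, and every leader and follower has exactly the two stated paths.

\emph{Coordinates.} Let $f^*$ split the demand of each leader and follower equally between its two paths. We describe other flows by $y=(s,t)$. Here $s_k$ is the flow that leader $k$ moves to its plus path, and $\sigma_jt_j$ is the flow that follower $j$ moves to its main link. The flow on coupling link $j$ then changes by $\sigma_j(s_{k(j)}-t_j)$. The total flow and the load of main link $i$ change by linear forms $\hat N_i(y)$ and $\hat D_i(y)$. These equal $N_i(s)$ and $D_i(s)$ on the subspace $V$ where $t_j=s_{k(j)}$ for all $j$. For $R>0$, define
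\begin{gather*}
\hat H(y)=\sum_i\hat D_i(y)\big(\hat N_i(y)+\kappa\hat D_i(y)\big)+R\sum_j(s_{k(j)}-t_j)^2,\\
F_j^{\rm fol}(y)=\sigma_j\hat D_{i(j)}(y)+R(t_j-s_{k(j)}),\qquad
F_k^{\rm lead}(y)=R\sum_{j:\,k(j)=k}(s_k-t_j).
\end{gather*}
The first sum in $\hat H$ is positive definite on $V$ by~\eqref{eq:pa}. The second is nonnegative and vanishes only on $V$. By compactness of the unit sphere, $\hat H$ is positive definite for all large $R$.

Let $n_k$ be the number of followers of class $k$, and let $\nu_k=\sum_ix_{ik}D_i(\one)/(n_k+1)$. This is negative by~\eqref{eq:pb}. Define $\hat y$ by
\[
\hat s_k=1,\qquad \hat t_j=1+\frac{\nu_{k(j)}-\sigma_jD_{i(j)}(\one)}R .
\]
Then $F_k^{\rm lead}(\hat y)=\nu_k$, and $F_j^{\rm fol}(\hat y)\to\nu_{k(j)}$ as $R\to\infty$. Fix $R$ so large that $\hat H$ is positive definite, all entries of $\hat y$ are positive, and all these values of $F$ are negative. Give each leader and follower a demand equal to twice its entry of $\hat y$. The feasible flows now form the box $-\hat y\le y\le\hat y$, which does not depend on $U$.

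\emph{Delays.} A main link whose load at $f^*$ is $z^*$ gets the delay $1+z^\beta/(\beta(z^*)^{\beta-1})$, which has slope $1$ at $z^*$. Every other link carries a single class and gets an affine delay with a positive constant term. Its slope per unit of flow is $R$ for a coupling link and $1/U$ for a connector. Choose the constant terms of the connectors so that the two paths of each leader and follower have equal costs at $f^*$ under the prices~\eqref{eq:price}. Then all $\Lambda_k$ in~\eqref{eq:expand} vanish.

Let $U\to\infty$. Uniformly on the box, the total flow and the load of main link $i$ are $U+O(1)$. By Taylor's theorem, its delay changes by $\hat D_i+o(1)$, and
\[
Q_l=\hat D_i\hat N_i+(\kappa+o(1))\hat D_i^2 .
\]
Coupling link $j$ has $Q_l=R(s_{k(j)}-t_j)^2$, and connectors have $Q_l\ge0$. Therefore, $J(f)-J(f^*)\ge\hat H(y)-o(1)|y|^2$, and $f^*$ is the unique optimum when $U$ is large.

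At $\hat y$, each leader and follower uses a single path. Consider the delay of that path minus the delay of its alternative. Between $f^*$ and $\hat y$, this difference changes by $F_k^{\rm lead}(\hat y)+o(1)$ or $F_j^{\rm fol}(\hat y)+o(1)$, respectively. Fix $U$ so large that these changes are all negative and $f^*$ is the unique optimum.

\emph{Prices.} Take any fixed prices. If $f^*$ is not an equilibrium, then every equilibrium is suboptimal, and one exists. If $f^*$ is an equilibrium, then the two paths of each leader and follower have equal costs at $f^*$. At $\hat y$, each of them therefore uses its strictly cheaper path. Thus, $\hat y$ is a suboptimal equilibrium. \qed

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
All indices range over $I$. For $\eta\in\RR^I$, let $u=\sum_k\eta_k\phi_k$. Put $\lambda_k=1/(4b_k^2\Gamma_k\Gamma)$ and
\[
\Phi_1=\sum_k\lambda_k\eta_k^2,\qquad \Phi_2=\kappa\int_0^\infty\exp(-\kappa t)\,u(t)^2\,dt,\qquad \Phi=\Phi_1+\Phi_2 .
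\]
Both forms are positive definite. By the Cauchy--Schwarz inequality, $(\sum_k|\eta_k|/b_k)^2\le4\Gamma^2\Phi_1$, which proves (ii).

Removing the factor of class $1$ from $\Gamma_k$ gives
\[
\prod_{j\in I\setminus\{k\}}\frac{\alpha_j+\alpha_k}{|\alpha_j-\alpha_k|}=\frac{1-\mu_k}{\mu_k+\beta}\,\Gamma_k\le2b_k\Gamma_k .
\]
By Proposition~\ref{prop:dist}, $\|u\|^2\ge\eta_k^2/(8\alpha_kb_k^2\Gamma_k^2)$ for each $k$. Averaging these inequalities with the weights $\Gamma_k/\Gamma$ yields
\begin{equation}\label{eq:diag}
\|u\|^2\ge\sum_k\frac{\lambda_k\eta_k^2}{2\alpha_k}.
\end{equation}
Define the symmetric matrix
\[
M_{jk}=\frac12\Big(\frac1{\alpha_j+\alpha_k}+\frac1{\alpha_j+\alpha_k+\kappa}-\frac{\delta_{jk}\lambda_k}{2\alpha_k}\Big).
\]
By~\eqref{eq:diag} and $\Phi_2/\kappa\le\|u\|^2$, we have $\Phi_2/(2\kappa)\le\eta^TM\eta\le\|u\|^2$. Hence, $M$ has a Cholesky factorization $M=LL^T$ with $L$ lower triangular and invertible.

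Let $j\le k$. The rows of $L$ with index below $j$ span the coordinates with index below $j$. Therefore, $\sum_{i\ge j}L_{ki}^2$ is the minimum of $\eta^TM\eta$ over all $\eta$ supported on $\{2,\dots,j-1\}\cup\{k\}$ with $\eta_k=1$. Since $\eta^TM\eta\le\|u\|^2$, Proposition~\ref{prop:dist} and~\eqref{eq:ratio} give
\[
|L_{kj}|\le\frac{\beta^{-(j-2)}}{\sqrt{2\alpha_k}}\le\frac{\beta^{-(j-2)}}{\sqrt{\beta-1}} .
\]
Summing over $j$ proves (i).

For (iii), symmetrization gives
\[
\sum_k\alpha_k\eta_k(M\eta)_k=\sum_{j,k}\frac{\alpha_j+\alpha_k}2M_{jk}\eta_j\eta_k=\frac12\Big(\sum_k\eta_k\Big)^2-\frac\Phi4 .
\]
Since $\alpha_k\ge\kappa\ge1/2$ and $\kappa\exp(-\kappa t)$ is a probability density,
\[
|(M\eta)_k|\le\int_0^\infty\exp(-\kappa t)|u(t)|\,dt+\frac{\lambda_k|\eta_k|}{4\alpha_k}\le2\sqrt{\Phi_2}+\frac{\lambda_k|\eta_k|}2 .
\]
Also, $\sum_k|\eta_k|\le\frac23\Gamma\sqrt{\Phi_1}$, because $b_k<1/3$. Using $\Gamma>2$, we obtain
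\[
\sum_k|\theta_k\eta_k(M\eta)_k|\le\frac1{39\Gamma}\Big(\frac43\Gamma\sqrt{\Phi_1\Phi_2}+\frac{\Phi_1}2\Big)\le\frac\Phi{39}.
\]
As $\frac14-\frac1{39}>\frac29$, this proves (iii). \qed

\end{document}
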